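# Equilibrium localization by two stored patterns in a neural network model with a Mexican-hat weighted Hebbian interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitazono, Omori and Okada found that a ring network with Hebbian couplings weighted by $1+k\cos(\theta_i-\theta_j)$ has locally stable states that retrieve a localized part of one pattern. We ask whether localization survives in thermal equilibrium when several patterns are stored. For $0<k\le5/3$ and any fixed number $p\ge2$ of patterns, we prove that those states are never equilibrium states, whatever the temperature, the inhibition $g$ and the field $h$. Equilibrium localization nevertheless occurs, by means of two patterns. For unit Hebbian strength, $g\ge2$ and $h=-1/2-g/4$, we find a sharp threshold $k_c=\pi^2/8$. For $k<k_c$ and $p\ge3$, the mean-field ground states are spatially uniform mixtures of three patterns. For $k_c<k\le3/2$ and $p\ge2$, they form $4p(p-1)$ disjoint circles, labeled by pairs of signed patterns. In the latter case the Gibbs measure of $N$ neurons concentrates near these circles, provided that the temperature, the load $p/N$ and the deviation of $h$ are small.

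**Keywords:** associative memory, Mexican-hat type interaction, mixed state, ground state, level-1 inequality

## 1. Introduction

Attractor networks hold information in two ways. The Hopfield model holds the identity of a pattern in an isolated state [1], while a ring model holds an angle in a circle of states [2]. Hebbian couplings that depend on distance can combine the two. Roudi and Treves [3] and Koroutchev and Korutcheva [4] showed that such couplings produce bumps of retrieval when the activity is constrained.

Kitazono, Omori and Okada [5] gave a solvable version of this mechanism. They found a localized retrieval (LR) phase and a twisted retrieval (TR) phase, in which a single pattern is modulated along the ring. However, their phases are defined by local stability, among solutions that retrieve at most one pattern. This leaves a natural question. When several patterns are stored, is a discrete and continuous representation ever the *equilibrium* of the network, and which states carry it?

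The competitors are mixed states. Amit, Gutfreund and Sompolinsky showed that these are not ground states of the Hopfield model at finite $p$ [6], but can become so for biased patterns [7]. With inhibition, comparing all mixed states involves maximizing the level-1 Fourier weight of a Boolean function of given density. That problem is hard even without a ring. Fu, Wei and Yeung solved it at density $1/4$ [8], Fang and Huang at density $1/8$ [9], and Yu at sufficiently small densities [10].

In this study, we first show by a rearrangement that LR and TR states are never equilibrium states for $p\ge2$ and $0<k\le5/3$ (Theorem 1). We then prove a sharp level-1 inequality on the product of the ring and the cube. For $g\ge2$, $h=-1/2-g/4$ and $k\le3/2$, it shows that two-pattern localized states become the ground states when $k$ exceeds $\pi^2/8$ (Theorem 2). The inequality is stable uniformly in $p$, so the conclusion extends to low temperature, nearby fields and small extensive load (Theorem 3). Passing to the odd part of a function, and separating cases by its largest Fourier coefficient, are familiar devices in the scalar problem [8, 10, 11].

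## 2. Model

Neuron $i$ has state $S_i=\pm1$ and position $\theta_i=2\pi i/N-\pi$. The pattern components $\xi_i^\mu$, $1\le\mu\le p$, are independent uniform signs. Taking the Hebbian strength of [5] as the unit of energy, we have

$$H=-\frac12\sum_{i,j}J_{ij}S_iS_j-h\sum_iS_i,\qquad 
J_{ij}=\frac1N\sum_\mu\bigl(1+k\cos(\theta_i-\theta_j)\bigr)\xi_i^\mu\xi_j^\mu-\frac gN,$$

with $k\ge0$. The order parameters are

$$m=\frac1N\sum_iS_i,\qquad m_0^\mu=\frac1N\sum_iS_i\xi_i^\mu,\qquad z^\mu=\frac1N\sum_iS_i\xi_i^\mu e^{\mathrm i\theta_i}.$$

The amplitude $|z^\mu|$ is called $m_1^\mu$ in [5]. The energy per neuron is exactly

$$\mathcal E=-\frac V2+\frac g2m^2-hm,\qquad V=\sum_\mu\bigl\{(m_0^\mu)^2+k|z^\mu|^2\bigr\}.\tag{1}$$

The Gibbs measure at temperature $T$ is proportional to $e^{-H/T}$.

## 3. Statistical-Mechanical Analysis

### 3.1 Free Energy and Mean-Field Equation

A *profile* is a measurable function $F(\theta,\xi)\in[0,1]$ on $S^1\times\{\pm1\}^p$. It is the firing probability of a neuron with position $\theta$ and pattern components $\xi$. We write $\mathbb E$ for the uniform average over all variables and $\langle\cdot\rangle$ for the average over $\theta$. The order parameters of $F$ are

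$$\rho=1+m=2\,\mathbb EF,\qquad m_0^\mu=2\,\mathbb EF\xi^\mu,\qquad z^\mu=2\,\mathbb EF\xi^\mu e^{\mathrm i\theta}.$$

For fixed $p$, the *equilibrium states* are the global minimizers of the mean-field free energy

$$\mathcal E(F)+T\,\mathbb E\bigl[F\log F+(1-F)\log(1-F)\bigr].$$

At $T=0$ we call them ground states. A minimizer satisfies the mean-field equation of [5],

$$2F-1=\tanh(\tilde h/T),\qquad \tilde h=\sum_\mu\xi^\mu\bigl(m_0^\mu+k\operatorname{Re}(z^\mu e^{-\mathrm i\theta})\bigr)-gm+h.\tag{2}$$

At $T=0$ this reads $2F-1=\operatorname{sgn}\tilde h$ wherever $\tilde h\ne0$.

We put

$$h_*=-\frac12-\frac g4,\qquad k_c=\frac{\pi^2}8,\qquad K=\frac{k}{2\pi^2},\qquad W_*=\min\Bigl(\frac1{16},\frac18-K\Bigr).$$

At $h=h_*$, Eq. (1) becomes $2\mathcal E=W-1-g/16$, where

$$W=\rho-V+g\Bigl(\rho-\frac34\Bigr)^2.$$

The next two subsections bound $W$ from below. We freely permute the patterns and reverse their signs. We use the functions

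$$f(\theta,\xi)=F(\theta,\xi)-F(\theta,-\xi),\qquad d(\xi)=\langle f\rangle,\qquad c(\xi)=\langle fe^{\mathrm i\theta}\rangle.$$

They are odd in $\xi$, and $m_0^\mu=\mathbb E\,d\xi^\mu$, $z^\mu=\mathbb E\,c\xi^\mu$. We write $\xi=(\xi^1,\zeta)$. The even and odd parts of $\zeta\mapsto d(1,\zeta)$ are denoted by $d_{\rm e}$ and $d_{\rm o}$.

### 3.2 States without a Dominant Pattern

**Lemma 1.** *Let $d:\{\pm1\}^p\to[-1,1]$ be odd, with linear part $u=\sum_\mu a_\mu\xi^\mu$, where $a_\mu=\mathbb E\,d\xi^\mu$. Put $s=\mathbb Eu^2$ and $\omega=\mathbb E(d-u)^2$. If all $|a_\mu|\le3/5$, then*

$$s\le\frac{13}{25}+2\omega.$$

*Proof.* We may assume that $a=a_1=\max_\mu|a_\mu|$.

First, let $2/5\le a\le3/5$. Since $d$ is odd, we have $\mathbb Ed_{\rm e}=a$ and

$$s\le a^2+\mathbb Ed_{\rm o}^2,\qquad s+\omega=a^2+\operatorname{Var}d_{\rm e}+\mathbb Ed_{\rm o}^2.$$

Hence $\operatorname{Var}d_{\rm e}\le\omega$. Also $|d_{\rm o}|\le1-d_{\rm e}$, so $\mathbb Ed_{\rm o}^2\le(1-a)^2+\omega$. Therefore $s\le a^2+(1-a)^2+\omega\le13/25+\omega$.

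Second, let $a\le2/5$. We may assume that $13/25<s\le1$. Put $w=s-\sum_\mu a_\mu^4/s$, so that $w\ge s-4/25$. Let $e_j$ be the elementary symmetric polynomials in the numbers $a_\mu^2$. Then $\operatorname{Var}(u^2)=4e_2=2sw$.

The function $u^3$ is a linear form plus a homogeneous cubic of squared norm $36e_3$. Newton's inequality $e_1e_3\le\frac23e_2^2$ gives $36e_3\le6sw^2$. Since $d-u$ is orthogonal to linear forms,

$$\operatorname{Cov}(du,u^2)=\operatorname{Var}(u^2)+\mathbb E(d-u)u^3\ge2sw-w\sqrt{6s\omega}.$$

On the other hand, $|d|\le1$ gives $\operatorname{Var}(du)\le s-s^2$. The covariance is thus at most $s\sqrt{2w(1-s)}$. Combining these bounds,

$$\omega\ge\frac23s(1-\tau)^2,\qquad\text{where}\quad\tau=\sqrt{\frac{1-s}{2s-8/25}}<1.$$

Substituting $s=(25+8\tau^2)/(25+50\tau^2)$, we obtain

$$\frac{13}{25}+2\omega-s\ge\frac{2\bigl[(2\tau-1)^4+69(\tau-\frac23)^2+\frac13\bigr]}{75(1+2\tau^2)}>0.\qquad\square$$

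**Lemma 2.** *Let $g\ge2$ and $0\le k\le3/2$. If all $|m_0^\mu|\le3/5$, then $W\ge W_*+2\times10^{-4}$.*

*Proof.* Let $s$ and $\omega$ be as in Lemma 1 for $d=\langle f\rangle$, and put $Y=\rho-s-\omega=\rho-\mathbb Ed^2$. Bessel's inequality on the ring gives $d^2+2|c|^2\le\langle f^2\rangle$. Moreover, $\mathbb Ef^2\le\mathbb E|f|\le\rho$. Hence $\sum_\mu|z^\mu|^2\le\mathbb E|c|^2\le Y/2$, and every profile satisfies

$$\rho-V\ge\omega+\Bigl(1-\frac k2\Bigr)Y,\qquad Y\ge0.\tag{3}$$

Put $\ell=\min(1/3,\,1-k/2)$. Lemma 1 gives $\rho\le13/25+3\omega+Y$, so Eq. (3) yields $\rho-V\ge\ell(\rho-13/25)$. Minimizing over $\rho$, we get

$$W\ge\ell\Bigl(\rho-\frac{13}{25}\Bigr)+2\Bigl(\rho-\frac34\Bigr)^2\ge0.23\,\ell-\frac{\ell^2}8.$$

For $k\le4/3$, the right side exceeds $0.0627$, while $W_*\le0.0625$. At $k=3/2$ it exceeds $0.0496$, while $W_*<0.0491$. On $[4/3,3/2]$ the right side is concave in $k$ and $W_*$ is affine, so the margin holds there too. $\square$

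### 3.3 States with a Dominant Pattern

Suppose now that $a=m_0^1\ge3/5$. We work on the half cube $\xi^1=1$, so $d$ and $c$ become functions of $\zeta$. A prime denotes evaluation at $-\zeta$. Define

$$P=F(\theta,1,\zeta),\quad R=F(\theta,-1,-\zeta),\quad b=1-\langle P\rangle,\quad r=\langle R\rangle,\quad n=\mathbb Er,\quad t=\frac34-a.$$

Thus $b$ measures the neurons of the pattern that rest, and $r$ measures those outside it that fire. We have $f=P-R$ and

$$d=1-b-r,\qquad\mathbb Eb=1-a-n,\qquad\rho=a+2n.\tag{4}$$

Among functions $S^1\to[0,1]$ of given mean, the indicator of an arc has the largest first Fourier coefficient. Therefore

$$\Gamma=\pi^{-2}(\sin\pi b+\sin\pi r)^2-|c|^2\ge0.$$

Bessel's inequality on the cube gives

$$\Delta_0=\mathbb Ed_{\rm o}^2-\sum_{\mu\ge2}(m_0^\mu)^2\ge0,\qquad\Delta_1=\mathbb E|c|^2-\sum_{\mu\ge1}|z^\mu|^2\ge0.$$

Here $\Delta_0$ is the squared $L^2$ distance of $d_{\rm o}$ from the linear forms in $\zeta$. Likewise, $\Delta_1$ is that of $c$ from the affine functions of $\zeta$. Finally, let

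$$\Sigma=\Bigl(4K-\frac14\Bigr)\Bigl(b+b'-\frac12\Bigr)^2+(1-8K)\,bb'.$$

For $k_c\le k\le3/2$ we have $1/16\le K<0.076$, so $\Sigma\ge0$.

**Lemma 3.** *Let $g\ge2$, $k_c\le k\le3/2$ and $m_0^1\ge3/5$. Then*

$$W-W_*\ge(t-2.8n)^2+0.16n^2+\mathbb E\Sigma+\Delta_0+k\Delta_1+k\,\mathbb E\Gamma.$$

*Proof.* Write $D=\Delta_0+k\Delta_1+k\,\mathbb E\Gamma$. By the definitions,

$$V+D=a^2+\mathbb E\bigl[d_{\rm o}^2+K(\sin\pi b+\sin\pi r)^2+K(\sin\pi b'+\sin\pi r')^2\bigr].\tag{5}$$

Since $2d_{\rm o}=b'+r'-b-r$,

$$4d_{\rm o}^2\le(b-b')^2+(2br+r^2)+(2b'r'+r'^2).$$

On $[0,1]$ we have $\sin^2\pi x\le\sin\pi x\le4x(1-x)$ and $\sin\pi x\le\pi x$. Hence

$$(\sin\pi b+\sin\pi r)^2\le4b(1-b)+8\pi b(1-b)r+4r(1-r).$$

In the resulting bound for the bracket in Eq. (5), the terms containing $r$ add up to

$$r\Bigl[\frac b2+8\pi Kb(1-b)+\frac r4+4K(1-r)\Bigr]\le r\Bigl[\frac{2.41^2}{7.64}+0.304\Bigr]\le1.07\,r.$$

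We used $8\pi K<1.91$ and $4K<0.304$. The same bound holds for $r'$. The remaining terms satisfy the identity

$$\frac14(b-b')^2+4K\bigl[b(1-b)+b'(1-b')\bigr]=K-\frac1{16}+\frac{b+b'}4-\Sigma.$$

Consequently,

$$V+D+\mathbb E\Sigma\le a^2+K-\frac1{16}+\frac12\mathbb Eb+2.14\,n.$$

Using Eq. (4), $W_*=1/8-K$ and $\rho-3/4=2n-t$, we find

$$W-W_*-D-\mathbb E\Sigma\ge0.36\,n-t^2+2(2n-t)^2.$$

As $t\le0.15$ and $n\ge0$, we have $0.36n\ge2.4nt$. The right side is therefore at least $t^2-5.6nt+8n^2=(t-2.8n)^2+0.16n^2$. $\square$

## 4. Results

### 4.1 Absence of LR and TR States from Equilibrium

**Theorem 1.** *Fix $p\ge2$ and $0<k\le5/3$. Let $T\ge0$, $g$ and $h$ be arbitrary. If an equilibrium state has $m_0^\nu=z^\nu=0$ for all $\nu\ne\mu$, then $z^\mu=0$. In particular, no LR or TR state is an equilibrium state.*

*Proof.* Suppose that $z^\mu\ne0$, and rotate the ring so that $z^\mu>0$. By Eq. (2), $F$ depends only on $(\theta,\xi^\mu)$, and $q(\theta)=F(\theta,1)-F(\theta,-1)$ is a nondecreasing function of $\cos\theta$. We have $z^\mu=\langle q\cos\theta\rangle$.

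We cut the ring into two halves and use a second pattern $\nu\ne\mu$ to spread each half over the whole ring. For $\theta\in(-\pi,\pi]$, define

$$\widetilde F(\theta,\xi)=F(\vartheta,\xi^\mu),\qquad
\vartheta=\begin{cases}\theta/2,&\xi^\nu=\xi^\mu,\\ \theta/2+\pi,&\xi^\nu=-\xi^\mu.\end{cases}$$

The pair $(\vartheta,\xi^\mu)$ is uniformly distributed. Hence $\widetilde F$ has the same entropy, $m$ and $m_0^\mu$ as $F$. Since $\xi^\nu=\xi^\mu\operatorname{sgn}\cos\vartheta$ almost everywhere and $\cos\theta=\cos2\vartheta$, its order parameters satisfy

$$\frac34\widetilde m_0^\nu+\frac14\operatorname{Re}\widetilde z^\nu
=\Bigl\langle q\,\operatorname{sgn}(\cos\theta)\frac{1+\cos^2\theta}2\Bigr\rangle
=z^\mu+\Bigl\langle q\,\operatorname{sgn}(\cos\theta)\frac{(1-|\cos\theta|)^2}2\Bigr\rangle.$$

The last average is positive. Indeed, $q(\theta)\ge q(\theta+\pi)$ when $\cos\theta>0$, and this is strict on a set of positive measure because $z^\mu>0$. The Cauchy–Schwarz inequality now gives

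$$k(z^\mu)^2<\frac{9k+1}{16}\bigl\{(\widetilde m_0^\nu)^2+k|\widetilde z^\nu|^2\bigr\}.$$

For $k\le5/3$ the prefactor is at most one. Thus $V(\widetilde F)>V(F)$, and $\widetilde F$ has lower free energy. This is a contradiction. $\square$

### 4.2 Ground States

Let $A=\pm\xi^\mu$, $B=\pm\xi^\nu$ and $C=\pm\xi^\lambda$ be signed patterns with distinct indices. We define the *mixed localized retrieval* (MLR) states and the *mixed global retrieval* (MGR) states by

$$\begin{aligned}
\text{MLR:}\quad F&=\mathbf 1\{A=1\}\,\mathbf 1\{B=1\ \text{ or }\ \cos(\theta-\phi)>0\},\\
\text{MGR:}\quad F&=\mathbf 1\{A=1\}\,\mathbf 1\{B=1\ \text{ or }\ C=1\}.
\end{aligned}$$

Both have $\rho=3/4$. An MLR state has $|m_0^\mu|=3/4$, $|m_0^\nu|=1/4$ and $|z^\mu|=|z^\nu|=1/(2\pi)$, so $W=1/8-K$. An MGR state has overlaps of sizes $3/4,1/4,1/4$ and no spatial modulation, so $W=1/16$.

**Theorem 2.** *Let $g\ge2$, $h=h_*$ and $0\le k\le3/2$. Then $W\ge W_*$ for every $p$ and every profile. Moreover:*

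*(a) If $k>k_c$ and $p\ge2$, the ground states are exactly the MLR states. For each $\varepsilon>0$ there is $\delta>0$, independent of $p$, such that every profile with $W\le W_*+\delta$ is within $L^1$ distance $\varepsilon$ of an MLR state.*

*(b) If $k<k_c$ and $p\ge3$, the ground states are exactly the MGR states, and every profile satisfies*

$$W\ge W_*+(k_c-k)\sum_\mu|z^\mu|^2.\tag{6}$$

*Proof.* For $k\ge k_c$, the lower bound follows from Lemmas 2 and 3. For $k<k_c$, $W$ equals its value at $k_c$ plus $(k_c-k)\sum_\mu|z^\mu|^2$. This proves Eq. (6) for every $p$.

(a) Take any sequence of profiles, with arbitrary numbers of patterns, along which $W\to W_*$. It suffices to show that their distance from the MLR states tends to zero. By Lemma 2 we may assume that $m_0^1>3/5$. Every term on the right side of Lemma 3 then tends to zero. Below, $o(1)$ denotes a function of $\zeta$ that tends to zero in $L^2$.

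From $n\to0$ and $\mathbb E\Sigma\to0$, with $4K>1/4$, we get

$$r=o(1),\qquad b+b'=\tfrac12+o(1),\qquad bb'=o(1).$$

Thus $4d_{\rm o}=2(b'-b)+o(1)=\chi+o(1)$ for a function $\chi$ with values $\pm1$. Since $\Delta_0\to0$, $\chi$ is within $o(1)$ of a linear form.

The Friedgut–Kalai–Naor theorem [12] states that a $\pm1$-valued function at squared $L^2$ distance $\gamma$ from a linear form is at squared distance $O(\gamma)$ from a signed coordinate, with an absolute constant. Hence $\chi=B+o(1)$ for some $B=\pm\xi^\nu$ with $\nu\ge2$. It follows that

$$b=\tfrac14(1-B)+o(1).$$

On $\{B=1\}$, therefore, $P\to1$ in $L^1$ and $c=o(1)$. On $\{B=-1\}$, $\mathbb E\Gamma\to0$ gives $|c|=1/\pi+o(1)$.

Since $\Delta_1\to0$, $c$ is within $o(1)$ of an affine function. Reversing $B$ thus changes $c$ by a constant, up to $o(1)$. So there is a phase $\phi$, independent of $\zeta$, with $c=e^{\mathrm i\phi}/\pi+o(1)$ on $\{B=-1\}$. On that set,

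$$\Bigl\langle\bigl|P-\mathbf 1\{\cos(\theta-\phi)>0\}\bigr|\,|\cos(\theta-\phi)|\Bigr\rangle=\frac1\pi-\langle P\cos(\theta-\phi)\rangle=o(1).$$

Hence $P$ approaches the indicator of this half ring in $L^1$. Together with $R\to0$, this proves the stability statement. Applied to a constant sequence, it identifies the ground states.

(b) By Eq. (6), a ground state has all $z^\mu=0$ and also attains $W=1/16$ at $k_c$. Lemmas 2 and 3 at $k_c$ give, after relabeling,

$$n=t=0,\qquad bb'=0,\qquad\Delta_0=\Delta_1=0,\qquad\Gamma=0.$$

Thus $c=0$, and so $b\in\{0,1\}$ with $\mathbb Eb=1/4$. The function $b'-b=2d_{\rm o}$ is a linear form with values in $\{0,\pm1\}$ and mean square $1/2$. Reversing one coordinate shows that each nonzero coefficient has size $1/2$ or $1$. Hence $b'-b=(B+C)/2$, and $b=1$ exactly when $B=C=-1$. This is an MGR state. $\square$

The case $k=0$ also solves the scalar problem at density $3/8$. For $p\ge3$, a function $F:\{\pm1\}^p\to\{0,1\}$ of mean $3/8$ satisfies $\sum_\mu(\mathbb EF\xi^\mu)^2\le11/64$, with equality exactly for the MGR states. The odd-part bound alone gives $12/64$.

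### 4.3 Positive Temperature and Extensive Load

A profile $F$ with values in $\{0,1\}$ defines the spin configuration $S_i=2F(\theta_i,\xi_i)-1$. This gives the MLR and MGR configurations of a finite network.

**Theorem 3.** *Fix $g\ge2$, $k\in[0,3/2]\setminus\{k_c\}$ and $\varepsilon>0$. There is $\eta>0$ with the following property. Suppose that*

$$0<T\le\eta,\qquad|h-h_*|\le\eta,\qquad p\le\eta N.$$

*Then, with probability tending to one over the patterns as $N\to\infty$, the following event has Gibbs probability at least $1-(2/e)^N$.*

*(a) If $k>k_c$ and $p\ge2$: $S$ differs from some MLR configuration in at most $\varepsilon N$ neurons.*

*(b) If $k<k_c$ and $p\ge3$: $\sum_\mu|z^\mu(S)|^2\le\varepsilon$.*

*Proof.* First, we compare configurations with profiles. Let $X=(1,\xi,\xi\cos\theta,\xi\sin\theta)\in\mathbb R^{3p+1}$, and let $X_i$ be its value at neuron $i$. The vectors of order parameters are $M(S)=N^{-1}\sum_iS_iX_i$ and $M(F)=\mathbb E(2F-1)X$. Put

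$$\gamma_N=\sup_{|v|\le1}\Bigl(\frac1N\sum_i|v\cdot X_i|-\mathbb E|v\cdot X|\Bigr).$$

For $|v|\le1$, the average of $|v\cdot X|$ over $\xi$ is $1$-Lipschitz in $\theta$. Symmetrization and the contraction principle [13] therefore bound the mean of $\gamma_N$ by

$$\frac2N\Bigl(\sum_i|X_i|^2\Bigr)^{1/2}+\frac{2\pi}N=2\sqrt{\frac{2p+1}N}+\frac{2\pi}N.$$

As a function of the $Np$ pattern components, $\gamma_N$ is convex and $\sqrt{2/N}$-Lipschitz. By Talagrand's inequality [14], a convex $L$-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $C_1e^{-C_2x^2/L^2}$, where $C_1,C_2>0$ are absolute. Hence $\gamma_N\le4\sqrt\eta$ with probability tending to one.

The vectors $M(F)$ form a compact convex subset of the unit ball, with support function $v\mapsto\mathbb E|v\cdot X|$. Since $v\cdot M(S)\le N^{-1}\sum_i|v\cdot X_i|$, every configuration $S$ has a profile $F$ with

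$$|M(S)-M(F)|\le\gamma_N.\tag{7}$$

Second, we locate the Gibbs measure. Fix one MLR configuration in case (a), or one MGR configuration in case (b). The law of large numbers applies to its magnetization and to the order parameters of its two or three patterns. The other patterns can only lower its energy. With probability tending to one, therefore,

$$\min_S H/N\le\tfrac12\bigl(W_*-1-g/16\bigr)+2\eta.$$

The configurations with $H>\min H+NT$ have total Gibbs probability at most $2^Ne^{-N}$. Let $S$ be any other configuration, and choose $F$ by Eq. (7). On the ball $|M|\le2$, the energy (1) is Lipschitz in $M$ with a constant independent of $p$. Thus $W(F)\le W_*+O(\sqrt\eta)$. Equations (6) and (7) now prove (b) for small $\eta$.

Finally, consider (a). By Theorem 2, $F$ is close in $L^1$ to an MLR state $F^*$. Hence $|M(S)-M(F^*)|$ is arbitrarily small for small $\eta$, uniformly in $p$. Define $v$ by

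$$v\cdot X=2A+B-1+\tfrac12(A-B)\cos(\theta-\phi).$$

Then $|v|\le3$ and $|v\cdot X|\ge|\cos(\theta-\phi)|$. Also, $2F^*-1=\operatorname{sgn}(v\cdot X)$ wherever $v\cdot X\ne0$. The configuration $S^*$ of $F^*$ therefore satisfies

$$\frac1N\sum_i|S_i-S_i^*|\,|\cos(\theta_i-\phi)|
\le\frac1N\sum_i|v\cdot X_i|-v\cdot M(S)
\le3\gamma_N+3|M(F^*)-M(S)|.$$

For large $N$, at most $\varepsilon N/2$ neurons have $|\cos(\theta_i-\phi)|\le\varepsilon/4$. For small $\eta$, the last inequality allows at most $\varepsilon N/2$ disagreements among the others. $\square$

### 4.4 Information Representation in the MLR Phase

In an MLR state, only neurons of the pattern $A$ fire. Those shared with $B$ fire everywhere, and the rest fire on the half ring centered at $\phi$. The firing rate is thus $1/2$ on that half ring and $1/4$ outside it.

The overlaps $m_0^\mu$ determine the ordered pair $(A,B)$, and different pairs are separated by a distance independent of $p$. This is the discrete information. For each pair, $\phi$ ranges over a circle of states with equal mean-field energy. This is the continuous information. There are $4p(p-1)$ such circles.

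The threshold has a simple meaning. The MGR and MLR states have

$$V=\frac58+\frac1{16}\qquad\text{and}\qquad V=\frac58+\frac1{16}\cdot\frac{8k}{\pi^2},$$

respectively. A half ring therefore acts as one more stored pattern, of relative strength $8k/\pi^2$. It replaces the third pattern when this strength exceeds one. The values $(k,g)=(1.5,2)$ used in [5] lie in the localized regime, with $h_*=-1$.

The field matters as well. At $h=-1/2-g/2$, twice the energy equals $\rho-V+g(\rho-1/2)^2$ up to a constant. For $g>0$ and $k<2$, Eq. (3) shows that this is nonnegative and vanishes only if $\omega=Y=0$ and $\rho=1/2$. In that case $F=\max(d,0)$, where $d$ is a linear form with values in $\{0,\pm1\}$ and mean square $1/2$. For $p\ge2$ the ground states are then the spatially uniform states $\mathbf 1\{A=B=1\}$. This includes the point $(k,g,h)=(1.5,2,-1.5)$, at which [5] displays LR states for $T=0.1$.

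## 5. Conclusion

We have studied the equilibrium states of a ring network with a Mexican-hat weighted Hebbian interaction. For fixed $p\ge2$ and $0<k\le5/3$, localized retrieval of one pattern can only be metastable. This is consistent with the local stability found in [5].

A discrete and continuous representation nevertheless exists in equilibrium. For $g\ge2$ and $\pi^2/8<k\le3/2$, it is carried by two-pattern states when $h$ is near $-1/2-g/4$ and the temperature and load are small. For $p\ge3$, the threshold $\pi^2/8$ is sharp.

The upper limits on $k$ and the lower limit on $g$ come from our estimates, and we do not claim that they are optimal. We have not computed $\eta$, so Theorem 3 is not claimed to reach $T=0.1$. The bump of an MLR state also stands on a background of activity. Whether a bump with a completely silent surround can be a ground state for all $p$ at the same parameters remains open.
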